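# ON THE RATE OF CONVERGENCE OF MULTIDIMENSIONAL KOLMOGOROV–SMIRNOV STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $\alpha_n$ be the empirical process of an i.i.d. sample from $P$, let $B$ be the $P$-Brownian bridge, and let $\mathcal C$ be a class of sets, not all of probability 0 or 1. Denote by $\Delta_n$ the uniform distance between the distribution functions of $\sup_{\mathcal C}|\alpha_n|$ and $\sup_{\mathcal C}|B|$. If the $L^1(P)$ bracketing entropy of $\mathcal C$ is $O(\varepsilon^{-r})$ with $1/3<r<1$, we prove that
$$\Delta_n=O\big(n^{-(1-r)/(2+2r)}\big).$$
For a bounded density on the unit square this gives $n^{-1/6}$, both for the convex sets and for Révész's domains with twice differentiable boundaries. The bound holds for every $0<r<1$ if the sets have uniformly smooth boundaries of order $(d-1)/r$ inside the unit cube of $R^d$ and the density is bounded above and below. Under these hypotheses the rate cannot be improved. For separable Vapnik–Chervonenkis classes we obtain $\Delta_n=O(n^{-1/2+\varepsilon})$. For orthants, half-spaces and balls in $R^d$ and any absolutely continuous $P$, the bound is $n^{-1/2}$ times a fixed power of $d\log n$. In the case of balls, $d\ge2$, no strong approximation is this accurate.

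## 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent observations with law $P$, let $\alpha_n=n^{1/2}(P_n-P)$, and let $B$ be the limiting Brownian bridge. For a class $\mathcal C$ of sets put
$$D_n=\sup_{A\in\mathcal C}|\alpha_n(A)|,\qquad D=\sup_{A\in\mathcal C}|B(A)|,\qquad \Delta_n=\sup_z|\Pr(D_n\le z)-\Pr(D\le z)|.$$
Thus $\Delta_n$ is the error made when the Kolmogorov–Smirnov statistic $D_n$ is referred to its limit law. One of the main uses of strong approximation is to bound this error. On the line, Komlós, Major and Tusnády [12] achieved the accuracy $n^{-1/2}\log n$, and Tusnády [19] achieved $n^{-1/2}\log^2n$ for the quadrants of the unit square $I^2$. A much richer class of plane sets was treated in 1976 by Révész:

**THEOREM A** ([16]). *Let $P$ be uniform on $I^2$ and let $\mathcal C$ be the class $Q(L,M)$ of domains with piecewise twice differentiable boundaries (see N3). There are versions $B_n$ of $B$ with $\sup_{\mathcal C}|\alpha_n-B_n|=O(n^{-1/19})$ a.s.*

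Révész used this to approximate the bivariate empirical distribution function of a nonuniform law, and hence its Kolmogorov–Smirnov statistic. Massart improved the exponent and removed the restriction on the dimension:

**THEOREM B** ([13]). *Let $P$ be uniform on $I^d$, and let the $\varepsilon$-neighbourhoods of the boundaries of the sets in $\mathcal C$ have volume $O(\varepsilon)$ uniformly. Up to logarithmic factors, the accuracy $n^{-(1-r)/(2d)}$ is attainable if the bracketing entropy is $O(\varepsilon^{-r})$ with $r<1$, and $n^{-1/(2d)}$ is attainable if $\mathcal C$ is a Vapnik–Chervonenkis (VC) class.*

For $Q(L,M)$ this is $n^{-1/8}$. See [17] for refinements and [5] for a recent account. Beck showed that the loss in higher dimensions is real:

**THEOREM C** ([1]). *Let $P$ be uniform on $I^d$, $d\ge2$, and let $\mathcal C$ be the class of balls. For large $n$ and every joint construction of $\alpha_n$ and $B$, we have $\sup_{\mathcal C}|\alpha_n-B|\ge c_dn^{-1/(2d)}$ with probability at least $1/2$.*

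One may instead compare the two suprema without coupling the processes. This was done by Norvaiša and Paulauskas [15] and by Chernozhukov, Chetverikov and Kato [6]. The best general bound of this kind known to us reads as follows for sets.

**THEOREM D** ([7]). *If $\mathcal C$ consists of $N$ sets with $P(A)(1-P(A))\ge\sigma^2$, then $\Delta_n\le C(\sigma)\,n^{-1/4}\log^{5/4}(Nn)$.*

Fang, Koike, Liu and Zhao [11] replace $n^{-1/4}$ by $n^{-1/2}$, up to logarithms, when every three coordinates have a uniformly nondegenerate correlation matrix. That condition excludes fine nets of a class of sets.

We show here that the law of $D_n$ converges faster than these results indicate. For VC classes the exponent is $1/2$ in every dimension. For classes with smooth boundaries, and for arbitrary classes with entropy exponent $1/3<r<1$, we find the best exponent that the hypotheses allow.

The proof deforms $B$ continuously into $\alpha_n$. The error along the way is a sum over pairs of sets which attain the supremum together. The new point is a sharp bound for such ties between nearby sets. It comes from a pointwise monotonicity property of indicator functions, (11) and (15) below, together with Gaussian integration by parts.

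Several tools are borrowed. Martingale embeddings were used for central limit theorems in [9]. Lemma 1(i) is a variant of Slepian's computation [18]. Lemma 1(ii) follows Nazarov's argument [14], which was extended to faces of lower dimension in [11]. The self-bounding step in Lemma 6 is of the kind used in [3].

## 2. Notations and results

**N1.** The sample space is $\mathcal X$, and $Pf=\int f\,dP$. The bridge $B$ is the centred linear Gaussian process on $L^2(P)$ with covariance $P(ff')-Pf\,Pf'$. It is taken separable on $\mathcal C$, and sets are identified with their indicators. *We always assume that $0<P(A)<1$ for some $A\in\mathcal C$.* If $D_n$ is not measurable, Theorems 1 and 2 hold with inner or outer probability.

**N2.** $N(\varepsilon)$ is the least number of pairs $A^-\subset A^+$ with $P(A^+\setminus A^-)\le\varepsilon$ such that each $A\in\mathcal C$ lies between the members of some pair.

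**N3.** $Q(L,M)$ is the class of domains bounded by a Jordan curve $[0,1]\to I^2$ whose coordinates have first and second derivatives bounded by $L$, except at no more than $M$ interior parameter values.

**N4.** Let $d\ge2$ and $s>d-1$, and let $k$ be the largest integer less than $s$. Then $S(d,s,L)$ is the class of sets $\{\phi\le0\}\subset[1/L,1-1/L]^d$, where $\phi:R^d\to R$ satisfies:

(i) its derivatives of order $0,\dots,k$ are bounded by $L$;

(ii) those of order $k$ are Hölder continuous with exponent $s-k$ and constant $L$;

(iii) $|\phi|+|\nabla\phi|\ge1/L$.

**N5.** A class is *separable* if each of its members is a pointwise limit of a sequence from one fixed countable subclass.

Our first result needs no geometry.

**THEOREM 1.** *If $\log N(\varepsilon)=O(\varepsilon^{-r})$ with $1/3<r<1$, then*
$$\Delta_n=O\big(n^{-(1-r)/(2+2r)}\big).\tag{1}$$

**COROLLARY 1.** *Let $P$ have a bounded density on $I^2$. If $\mathcal C\subset Q(L,M)$, or if $\mathcal C$ consists of convex Borel subsets of $I^2$, then $\Delta_n=O(n^{-1/6})$.*

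For smooth domains, where $r=(d-1)/s$, the restriction $r>1/3$ can be dropped.

**THEOREM 2.** *Let $P$ have a density on $I^d$ bounded above and away from zero, and let $\mathcal C\subset S(d,s,L)$ with $s>d-1$. Then*
$$\Delta_n=O\big(n^{-(s-d+1)/(2(s+d-1))}\big).$$

The constants in Theorems 1 and 2 may depend on $\mathcal C$ and $P$. In the next theorem they do not.

**THEOREM 3.** *There are absolute constants $a$ and $C$ such that, for every separable class of VC dimension at most $V$, where $V\ge1$, and for every $P$, $n\ge3$ and $0<\zeta\le1$,*
$$\Delta_n\le C\big\{(\zeta^{-1}V\log n)^a\,n^{-1/2}+\Pr(D\le\zeta)\big\}.$$

**COROLLARY 2.** *For every separable VC class, every $P$ and every $\varepsilon>0$, we have $\Delta_n=O(n^{-1/2+\varepsilon})$. If $P$ is absolutely continuous on $R^d$ and $\mathcal C$ is the class of closed lower orthants, half-spaces or balls, then*
$$\Delta_n\le C(d\log n)^{a'}n^{-1/2}\qquad(n\ge3)$$
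*with absolute constants $C$ and $a'$.*

Our last theorem shows that the rates in Theorem 1, Corollary 1 and Theorem 2 are best possible.

**THEOREM 4.** *Let $P$ be uniform on $I^d$, let $s>d-1$ and $r=(d-1)/s$, and let $L$ be large enough. For every positive sequence $\eta_n\to0$ there is a countable class $\mathcal C\subset S(d,s,L)$ such that*
$$\limsup_{n\to\infty}\ \eta_n^{-1}\,n^{(1-r)/(2+2r)}\Delta_n=\infty .$$
*If $d=s=2$, its sets may be taken convex, with interiors in $Q(L,0)$.*

Theorem 4 concerns suitable subclasses. We do not claim that $n^{-1/6}$ is the exact order for the class of all convex sets, or for all of $Q(L,M)$. For a general class with $r\le1/3$, Theorem 1 gives only $O(n^{-1/4+\varepsilon})$, and we do not know whether (1) holds.

## 3. Proof of Theorem 1

Lemmas 1–4 will also be used for Theorem 3. Their constants $C,c$ depend only on the number $q$ of N8 and on the constants in their hypotheses.

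**N6.** Let $\gamma$ be the standard Gaussian measure on a Euclidean space $\mathbb H$. Let $a_i$ be linearly independent vectors in $\mathbb H$ with $|a_i|\le2$, and put
$$\Pi=\{x:\langle x,a_i\rangle\le b_i\text{ for all }i\},\qquad U(b)=\gamma(\Pi),\qquad G_{ij}=|a_i|^2|a_j|^2-\langle a_i,a_j\rangle^2 .$$
Let $\mu_i$ be the surface measure on the $i$th facet of $\Pi$, multiplied by the Gaussian density and by $|a_i|^{-1}$. For $i\ne j$ define $\mu_{ij}$ likewise on the intersection of two facets, with the factor $G_{ij}^{-1/2}$. Then $\partial_iU=\mu_i(\mathbb H)$ and $\partial_i\partial_jU=\mu_{ij}(\mathbb H)$. Finally put
$$\mu=\sum_i|a_i|^2\mu_i+\sum_{i\ne j}G_{ij}\mu_{ij}.$$

**LEMMA 1.** (i) *Let $K$ be a symmetric matrix, and let $v_i$ be vectors with $\langle v_i,a_i\rangle=K_{ii}$. Then*
$$\sum_{i,j}K_{ij}\partial_i\partial_jU=-\sum_i\int\langle x,v_i\rangle\,d\mu_i+\frac12\sum_{i\ne j}\big\{\langle v_i-v_j,a_i-a_j\rangle-(K_{ii}+K_{jj}-2K_{ij})\big\}\mu_{ij}(\mathbb H).$$

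(ii) *Let $0<\tau\le1$, and let $E\subset\partial\Pi$ be a Borel set on which $\max_i|\langle x,a_i\rangle|\le1/\tau$. Then $\mu(E)\le C\tau^{-2}\gamma(E^\tau)$, where $E^\tau$ is the $\tau$-neighbourhood of $E$.*

PROOF. Differentiating $\gamma(\Pi+uv)$ at $u=0$ gives $\sum_j\langle v,a_j\rangle\partial_jU=-\int_\Pi\langle x,v\rangle\,d\gamma$. Take $v=v_i$, differentiate in $b_i$ and sum over $i$:
$$\sum_{i,j}\langle v_i,a_j\rangle\partial_i\partial_jU=-\sum_i\int\langle x,v_i\rangle\,d\mu_i .$$
Subtract this from $\sum K_{ij}\partial_i\partial_jU$. The diagonal terms cancel, and symmetrizing the others gives (i).

For (ii), consider the points $x\in E$ at which exactly the constraints $i$ and $j$ are active. They carry the restriction of $\mu_{ij}$ to $E$. Put $y=x+ua_i+u'a_j$ with $0<u,u'<\tau/4$. The point of $\Pi$ nearest to $y$ is $x$, so $y$ determines $x$, the pair $\{i,j\}$ and the two coefficients. The Jacobian of the map is $G_{ij}^{1/2}$. Moreover $y\in E^\tau$ and $|y|^2\le|x|^2+2$. Hence
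$$e^{-1}(\tau/4)^2\sum_{i<j}G_{ij}\mu_{ij}(E)\le\gamma(E^\tau).$$
The facets are treated in the same way, with $y=x+ua_i$. ∎

**N7.** A random variable $\Lambda\ge0$ is *$\ell$-tame* if $\|\Lambda\|_k\le\ell k$ for every $k\ge1$. For real $m\in[1,n]$, let $X_i,X_i',\chi_i$ be independent, where $X_i$ and $X_i'$ have law $P$ and $\chi_i$ is Bernoulli with mean $m/n$. For a function $f$ on $\mathcal X^2$ put
$$\nu_m(f)=m^{-1/2}\Big\{\sum_{i\le n}\chi_if(X_i,X_i')-m(P\otimes P)f\Big\}.$$
A function on $\mathcal X$ is read as a function of the first variable, so that $\nu_n(A)=\alpha_n(A)$. Note that
$$|f|\le f^*\quad\text{implies}\quad|\nu_m(f)|\le\nu_m(f^*)+2m^{1/2}(P\otimes P)f^*.\tag{2}$$

**LEMMA 2.** *Let $f_i$ be countably many functions with $|f_i|\le2$, where $f_i$ vanishes outside a set of measure $p_i$. Let $y_i\ge1$ be weights with $\sum e^{-y_i}\le C_0$. Then there is a $C$-tame $\Lambda$ such that, for all $i$,*
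$$|\nu_m(f_i)|\le\Lambda\{(p_iy_i)^{1/2}+y_im^{-1/2}\},\qquad|B(f_i)|\le\Lambda(p_iy_i)^{1/2},$$
*the second inequality being for functions of one variable. More precisely, $\Pr(\Lambda>Cu)\le4C_0\exp\{-(u-1)\inf y_i\}$ for $u\ge1$.*

PROOF. Apply Bernstein's inequality and the Gaussian tail bound at the level $uy_i$, and sum over $i$. ∎

**N8.** Fix $n\ge3$. Let $\mathcal F$ be a finite class which contains $\emptyset$ and is closed under complementation. Let $H$, $\ell\ge1$ and $0<q\le1/2$ satisfy
$$\max(\log|\mathcal F|,\log n)\le H\le n,\qquad Hn^{-1/2}\le\ell(H/n)^q.$$
For a pair of sets $A,A'$ we always write
$$g=1_A-1_{A'},\qquad\rho=P(A\triangle A'),\qquad h(x,y)=\tfrac12(g(x)-g(y))^2.$$
We call $\mathcal F$ *regular with costs $\Theta_m>0$* if for each $m\in[H,n]$ there are nonrandom functions $u_A$ and an $\ell$-tame $\Lambda_0$ such that, for all $A,A'\in\mathcal F$:

(R1) $|\nu_m(g)|+|B(g)|\le\Lambda_0(\rho+H/m)^q$;

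(R2) $P[g(u_A-u_{A'})]\ge0$ and $|\nu_m(h)|\le\Lambda_0\{P[g(u_A-u_{A'})]+\Theta_mm^{-1/2}\}$;

(R3) $Pu_A^2\le\Theta_m^2$ and $|B(u_A)|\le\Lambda_0\Theta_m$.

We call $\mathcal F$ a *net* for $\mathcal C$ if, outside an event of probability $C/n$, both $|D_n-\max_{\mathcal F}\alpha_n|$ and $|D-\max_{\mathcal F}B|$ are at most $CHn^{-1/2}$.

**N9.** Let $\pi^1_t,\dots,\pi_t^n$ be independent Wright–Fisher diffusions on the atoms generated by $\mathcal F$, started at $P$ ([10], Chapter 10). Each is a continuous martingale with values in the probability measures, and
$$d\langle\pi f,\pi f'\rangle_t=\{\pi_t(ff')-\pi_tf\,\pi_tf'\}\,dt.$$
Taking expectations and solving the resulting differential equation gives
$$E[\pi_tf\,\pi_tf']=(1-e^{-t})P(ff')+e^{-t}Pf\,Pf'.\tag{3}$$
Hence $\pi_\infty$ is the point mass at a random atom with law $P$. Put $M_t=\sum_i(\pi^i_t-P)$. On $\mathcal F$ we may identify $M_\infty$ with $n^{1/2}\alpha_n$.

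From now on $m=ne^{-t}$. Given the diffusions at time $t$, draw $Y_i$ and $Y_i'$ independently from $\pi_t^i$. By (3), the law of $(Y_i,Y_i')$ is $e^{-t}P\otimes P$ plus a measure on the diagonal. Therefore, jointly for functions $f$ of two atoms which vanish on the diagonal,
$$m^{-1/2}\Big\{\sum_if(Y_i,Y_i')-m(P\otimes P)f\Big\}\ \overset{d}{=}\ \nu_m(f).\tag{4}$$

Let $\xi_A$, $A\in\mathcal F$, be standard normal variables. Take these, the bridge $B$ and the diffusions all independent, and define
$$W_t=n^{-1/2}\max_{A\in\mathcal F}\{M_t(A)+m^{1/2}B(A)+H^{1/2}\xi_A\},\qquad p(t,z)=\Pr(W_t\le z).$$

The next lemma is the main step.

**LEMMA 3.** *Let $\mathcal F$ be regular, and let $m\ge H$, $z>0$ and $k>1$. Put*
$$z_*=\min(z,1),\qquad\kappa=4+3/q,\qquad\ell_t=\ell(1+Hm^{-1/2}).$$
*Then*
$$|\partial_tp(t,z)|\le(Ck\ell_t/z_*)^\kappa\,\Theta_mm^{-1/2}\Pr\{|W_t-z|\le z_*e^{-t/2}/2\}^{1-1/k},\tag{5}$$
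$$\partial_zp(0,z)\le(Ck\ell_0/z_*)^\kappa\,p(0,2z)^{1-1/k}.\tag{6}$$

PROOF. *Step 1: the derivative.* Fix $t$, and write $\Theta=\Theta_m$ and $\eta=(H/m)^{1/2}\le1$. Let $\mathbb H$ be the orthogonal sum of two spaces: the span in $L^2(P)$ of the functions $1_A-P(A)$ and $u_A-Pu_A$, and $R^{\mathcal F}$ with its standard basis $(e_A)$. Then $x=(B,\xi)$ is a standard Gaussian vector in $\mathbb H$. We use N6 with
$$a_A=(1_A-P(A))\oplus\eta e_A,\qquad b_A=m^{-1/2}(zn^{1/2}-M_t(A)).$$
Thus $p(t,z)=EU(b)$, and $W_t=z$ on $\partial\Pi$.

Let $\Gamma(A,A')=P(A\cap A')-P(A)P(A')$, let $\Gamma_i$ be the same matrix for $\pi_t^i$, and put $K=m^{-1/2}(\sum_i\Gamma_i-m\Gamma)$. The conditional probability of $\{W_t\le z\}$ given $M_t=y$ is a smooth function of $(t,y)$ with bounded derivatives. Its $t$-derivative is obtained by applying $-\frac m2\sum\Gamma(A,A')\partial_{y_A}\partial_{y_{A'}}$. Itô's formula therefore gives
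$$\partial_tp(t,z)=\tfrac12m^{-1/2}\,E\sum_{A,A'}K_{AA'}\,\partial_A\partial_{A'}U(b).\tag{7}$$

*Step 2: one random bound for all the processes.* Write $K[g]=K_{AA}+K_{A'A'}-2K_{AA'}$. Let $\Lambda_1$ be the least number such that, for all pairs in $\mathcal F$,
$$|K[g]|\le\Lambda_1\{P[g(u_A-u_{A'})]+\Theta m^{-1/2}\},\qquad n^{-1/2}|M_t(g)|\le\Lambda_1(\rho+H/n)^q.$$
Given the diffusions at time $t$, the variable $K[g]$ is the conditional expectation of the left side of (4) with $f=h$, and $M_t$ is that of $M_\infty$. By Jensen's inequality, (R2), and (R1) with $m=n$, the variable $\Lambda_1$ is $2\ell$-tame. It does not depend on $x$.

Let $\Lambda_2(x)$ be the maximum over $A,A'\in\mathcal F$ of
$$\frac{|B(g)|}{(\rho+H/n)^q},\qquad\frac{|B(u_A)|}{\Theta},\qquad\frac{\ell|\xi_A|}{H^{1/2}},\qquad|\langle x,a_A\rangle| .$$
This is a seminorm of $x$, and it is $C\ell_t$-tame. The Lipschitz constant of a seminorm is at most $(\pi/2)^{1/2}$ times its Gaussian mean. Hence $\Lambda=\ell_t+\Lambda_1+\Lambda_2$ is $C\ell_t$-tame, and
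$$\Lambda(x')\ge\Lambda(x)/2\qquad\text{whenever }|x'-x|\le c.\tag{8}$$

*Step 3: active faces are not degenerate.* For a pair $A\ne A'$, let $\sigma$ be the least of $P(A)$, $1-P(A)$, $P(A')$, $1-P(A')$ and $1-\rho$. Put $S=n^{-1/2}M_t+e^{-t/2}B$. On the support of $\mu_{AA'}$,
$$z=S(A)+(H/n)^{1/2}\xi_A=S(A')+(H/n)^{1/2}\xi_{A'}.$$
By N8, each noise term is at most $\Lambda(H/n)^q$ in modulus. Also $S(\emptyset)=S(\mathcal X)=0$, and $S(A)+S(A')=S(A)-S(\mathcal X\setminus A')$, where the last two sets are at distance $1-\rho$. It follows that $z\le2\Lambda(\sigma+H/n)^q$, and so
$$\sigma+\eta^2\ge\delta:=(z_*/2\Lambda)^{1/q}.$$
In particular $|a_A|^2,|a_{A'}|^2\ge\delta/2$. The same argument gives $|a_A|^2\ge\delta/2$ on the support of $\mu_A$.

Let $p_{11},p_{10},p_{01},p_{00}$ be the probabilities of the four values of $(1_A,1_{A'})$. The covariance matrix of this pair has determinant
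$$p_{11}p_{00}(p_{10}+p_{01})+p_{10}p_{01}(p_{11}+p_{00})\ge\sigma^2\rho/64.$$
Indeed, if $\rho\le\sigma/2$, then $p_{11},p_{00}\ge\sigma/2$. Otherwise any two of the four probabilities have sum at least $\sigma/2$, so three of them are at least $\sigma/4$, and the largest is at least $1/4$. The trace of the matrix is at least $\sigma$. Consequently, on the support of $\mu_{AA'}$,
$$G_{AA'}\ge\sigma^2\rho/64+\sigma\eta^2+\eta^4\ge c\,\delta^2(\rho+\eta^2).\tag{9}$$

*Step 4: integration by parts.* Put
$$w_A=\Lambda_1\{(u_A-Pu_A)\oplus\Theta H^{-1/2}e_A\}.$$
For $A\ne A'$, the definition of $\Lambda_1$ and (R3) give
$$\langle w_A-w_{A'},a_A-a_{A'}\rangle=\Lambda_1\{P[g(u_A-u_{A'})]-Pg\,P(u_A-u_{A'})+2\Theta m^{-1/2}\}\ge|K[g]|-2\Lambda_1\Theta\rho.$$
Let $v_A=w_A+\lambda_Aa_A$, with $\lambda_A$ chosen so that $\langle v_A,a_A\rangle=K_{AA}$. The pair $(A,\emptyset)$ shows that $|K_{AA}|\le3\Lambda_1\Theta$, and clearly $|w_A|\le2\Lambda_1\Theta$. Hence $|\lambda_A|\le C\Lambda_1\Theta|a_A|^{-2}$.

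Since $|\langle a_A,a_A-a_{A'}\rangle|\le\rho+\eta^2$, Step 3 shows that, on the support of $\mu_{AA'}$,
$$\langle v_A-v_{A'},a_A-a_{A'}\rangle-K[g]\ge-C\Lambda\Theta\delta^{-1}(\rho+\eta^2)\ge-C\Lambda\Theta\delta^{-3}G_{AA'}.$$
On the support of $\mu_A$,
$$|\langle x,v_A\rangle|\le C\Lambda^2\Theta|a_A|^{-2}\le C\Lambda^2\Theta\delta^{-2}|a_A|^2.$$
The measures $\mu_{AA'}$ are nonnegative, so Lemma 1(i) bounds $\sum K_{AA'}\partial_A\partial_{A'}U$ from below. The same argument applies to $-K$. Together they give
$$\Big|\sum K_{AA'}\partial_A\partial_{A'}U\Big|\le C\Theta\int(\Lambda/z_*)^{\kappa-2}\,d\mu.\tag{10}$$

*Step 5: from faces to a strip.* For $i\ge0$, apply Lemma 1(ii) to $E=\{x\in\partial\Pi:2^i\le\Lambda<2^{i+1}\}$ with $\tau=cz_*2^{-i}$. On $E^\tau$ we have $\Lambda\ge2^{i-1}$ by (8), and $|W_t-z|\le2\tau e^{-t/2}\le z_*e^{-t/2}/2$. Summing over $i$,
$$\int(\Lambda/z_*)^{\kappa-2}\,d\mu\le C\int(\Lambda/z_*)^\kappa\,1\{|W_t-z|\le z_*e^{-t/2}/2\}\,d\gamma.$$
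Average over the diffusions and apply Hölder's inequality. With (7) and (10) this proves (5).

At $t=0$ we have $\partial_zp(0,z)=\sum_A\mu_A(\mathbb H)\le\int2\delta^{-1}d\mu$, and the same estimate proves (6). ∎

**LEMMA 4.** *Let $\mathcal F$ be a regular net for $\mathcal C$. Let $H\le m_0\le n$, $T=\log(n/m_0)$ and $\zeta>0$, and put $\omega=\sup_{t\le T}\sup_z|p(t,z)-p(0,z)|$. Then*

(i) $p(0,z)\le\Pr(D\le z+CHn^{-1/2})+C/n$;

(ii) $\omega\le p(0,\zeta)+\sup_{z\ge\zeta}\int_0^T|\partial_tp(t,z)|\,dt$;

(iii) $\Delta_n\le\omega+C\{p(0,\zeta)+n^{-1}+n^{-1/2}(H+\ell m_0^{1/2}\log n)\sup_{z\ge\zeta}\partial_zp(0,z)\}$.

PROOF. Outside an event of probability $1/n$ we have $\max|\xi_A|\le CH^{1/2}$. Hence $|W_0-D|\le CHn^{-1/2}$ with probability at least $1-C/n$, which gives (i). Part (ii) follows from the monotonicity of $p(t,\cdot)$.

Given the diffusions at time $T$, the limiting atoms are independent with laws $\pi_T^i$. By Jensen's inequality, (4) with $f(x,y)=1_A(x)-1_A(y)$, and (R1),
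$$\big\|\max_{\mathcal F}|M_\infty-M_T|\big\|_k\le\Big\|\max_A\Big|\sum_i\{1_A(Y_i)-1_A(Y_i')\}\Big|\Big\|_k\le C\ell k\,m_0^{1/2}.$$
The same bound holds for $m_0^{1/2}\max_{\mathcal F}|B|$. Take $k=\log n$. Markov's inequality shows that, with probability at least $1-C/n$,
$$|W_T-D_n|\le u:=Cn^{-1/2}(H+\ell m_0^{1/2}\log n).$$
Thus $\Delta_n\le\omega+C/n+\sup_z\{p(0,z+u)-p(0,z-u)\}$, and (iii) follows. ∎

We now construct regular nets. Adding $\emptyset$ and all complements to $\mathcal C$ changes neither $D_n$ nor $D$, and we suppose this done.

**N10.** Let $0<r<1$ and $0<\varepsilon<1$, and put
$$\varepsilon_j=\varepsilon^j,\qquad H_j=\varepsilon_j^{-r},\qquad q=(1-r)/2,\qquad\beta=r/(1+r).$$
Suppose that measurable sets $\mathcal X=Z_0(A)\supset Z_1(A)\supset\cdots$ are assigned to each $A\in\mathcal C$. Let $c_j(A)$ be the function equal to $1/2$ on $Z_j(A)$ and to $1_A$ elsewhere. For a pair $A,A'$ put
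$$E_j=(A\triangle A')\cap(Z_j(A)\cup Z_j(A')),\qquad R_j=E_{j-1}\setminus E_j,\qquad g_j=g\,1_{\mathcal X\setminus E_j}.$$
Negative indices are read as 0. Note that $g_0=0$, that $g_j$ is determined by $c_j(A)$ and $c_j(A')$, and that $1_{R_j}=g_j^2-g_{j-1}^2$. Inspection of the possible values gives the pointwise inequality
$$g\cdot\{(1_A-c_j(A))-(1_{A'}-c_j(A'))\}\ge\tfrac12\,1_{E_j}.\tag{11}$$

We call the assignment an *$r$-scheme* if the following hold uniformly in $j,A,A'$.

(S1) $P(Z_j(A))\le C\varepsilon_j$.

(S2) The sequence $(c_0(A),\dots,c_j(A))$ takes at most $\exp(CH_j)$ values.

(S3) There are $\theta\in[0,1)$ with $(1+r)(1-\theta)<4r$, an integer $j_0\ge1$, and weights $y_j(R)\ge1$ for the nonempty sets $R$ which occur as $R_j$, such that
$$\sum_{j,R}e^{-y_j(R)}\le C,\qquad y_j(R_j)\le CH_j\{P(E_{j-j_0})/\varepsilon_j\}^\theta.$$
For $\theta=0$ the last factor is read as 1.

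In the rest of this section, constants may depend on $\mathcal C$, $P$ and the scheme.

**LEMMA 5.** *If $\mathcal C$ has an $r$-scheme, then for large $n$ it has a regular net with $H=Cn^\beta$, $\ell=C$, $q=(1-r)/2$ and $\Theta_m=Cm^\beta$.*

PROOF. Let $J=J(m)$ be the least $j\ge1$ with $\varepsilon_j\le m^{-1/(1+r)}$. Then
$$\varepsilon_J^q\asymp m^{1/2}\varepsilon_J\asymp H_Jm^{-1/2}\asymp m^{\beta-1/2}.$$
Also $(\varepsilon_jH_j)^{1/2}=\varepsilon_j^q$ for all $j$, and $H_jm^{-1/2}\le C\varepsilon_j^q$ for $j\le J$.

Apply Lemma 2 to the sets $R_j$ with the weights of (S3). Apply it also, with weights $CH_j$, to all the functions
$$g_j,\quad g_j-g_{j-1},\quad c_j(A)-c_{j-1}(A),\quad1_{Z_j(A)},\quad T_j=g_j\otimes g_j-g_{j-1}\otimes g_{j-1},$$
as (S2) permits. Functions of one variable are included in either variable. Below, $\lesssim$ denotes an inequality up to a $C$-tame factor which does not depend on $j,A,A'$.

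By (2) and (S1),
$$|\nu_m(f)|\lesssim m^{\beta-1/2}\qquad\text{if }|f(x,y)|\le1_{E_J}(x)+1_{E_J}(y).\tag{12}$$
Summing the series $1_A-c_j(A)=\sum_{i>j}(c_i(A)-c_{i-1}(A))$ gives
$$|B(1_A-c_j(A))|\lesssim\varepsilon_j^q.\tag{13}$$

Form $\mathcal F$ by choosing one set for each value of $c_{J(n)}$, and then adding $\emptyset$ and complements. For $m=n$ and $j=J(n)$, the bounds (12) and (13) use only weights of order at least $n^\beta$. By the last assertion of Lemma 2 they then hold with a constant factor outside an event of probability $C/n$. So $\mathcal F$ is a net.

To check (R1), let $j\le J$ be the largest index with $\varepsilon_j\ge\rho$, and write
$$g=g_j+\sum_{j<i\le J}(g_i-g_{i-1})+g1_{E_J}.$$
The first term is supported on a set of measure at most $\varepsilon_j$, and the $i$th summand on a set of measure at most $C\varepsilon_i$. Hence $|\nu_m(g)|\lesssim\varepsilon_j^q\le C(\rho+H/m)^q$. For $B$, continue the sum to infinity.

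For (R2) and (R3), put
$$\tau_j=\Big(\frac{H_j}{m\varepsilon_j}\Big)^{1/2},\qquad d_j=H_j\tau_j^{-(1-\theta)/2}=\varepsilon_j^{-r}\big(m\varepsilon_j^{1+r}\big)^{(1-\theta)/4}\qquad(1\le j\le J).$$
Then $H_j\le Cd_j$. Since $(1+r)(1-\theta)<4r$, the $d_j$ increase geometrically, and so $\sum d_j\le Cd_J\le Cm^\beta$. Define
$$u_A=\sum_{j=1}^Jd_j\varepsilon_j^{-q}\,(1_A-c_{j-j_0}(A)).$$
Now (R3) follows from (S1) and (13). By (11),
$$2P[g(u_A-u_{A'})]\ge\Sigma:=\sum_{j=1}^Jd_j\varepsilon_j^{-q}P(E_{j-j_0})\ge c\rho,$$
where the last inequality comes from the term $j=1$. It remains to prove that $|\nu_m(h)|\lesssim\Sigma+m^{\beta-1/2}$.

We have $h(x,y)=\frac12g^2(x)+\frac12g^2(y)-g(x)g(y)$. Up to remainders covered by (12), $g^2$ equals $\sum_{j\le J}1_{R_j}$ and $g\otimes g$ equals $\sum_{j\le J}T_j$.

Put $\tau=P(E_{j-j_0})/\varepsilon_j$, so that $\tau\le C$ and $P(R_j)\le\tau\varepsilon_j$. By (S3) and the inequality $\tau^{(1+\theta)/2}\le\tau_j^{-(1-\theta)/2}(\tau+\tau_j)$,
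$$|\nu_m(R_j)|\lesssim\varepsilon_j^q\tau^{(1+\theta)/2}+H_jm^{-1/2}\le Cd_j\{\varepsilon_j^{-q}P(E_{j-j_0})+m^{-1/2}\}.$$
The function $T_j$ is supported on a set of measure at most $2\rho P(R_j)$. Therefore
$$|\nu_m(T_j)|\lesssim(\rho P(R_j)H_j)^{1/2}+H_jm^{-1/2}\le\rho\varepsilon_j^q+H_j\{\varepsilon_j^{-q}P(R_j)+m^{-1/2}\}.$$
Summing these two bounds over $j\le J$ gives (R2). ∎

**LEMMA 6.** *If $\mathcal C$ has an $r$-scheme, then (1) holds; that is, $\Delta_n=O(n^{\beta-1/2})$.*

PROOF. Suppose first that the functions $1_A-P(A)$ span a finite-dimensional subspace of $L^2(P)$. Then $\mathcal C$ is finite modulo null sets, and $D$ has a bounded density. The claim follows from the net property and the multivariate Berry–Esseen theorem, which gives an error $O(n^{-1/2})$ uniformly over convex sets [2].

Otherwise $B$ has nondegenerate marginals of every dimension, so $\Pr(D\le z)\le C_kz^k$ for each $k$. Fix $k$ so large that
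$$\vartheta:=(\kappa+1)/k<\beta(1-2\beta).$$
Take the net of Lemma 5, and put $\zeta=n^{-1/k}$ and $m_0=(H/\log n)^2$. For large $n$ we have $H\le m_0\le n$ and $Hn^{-1/2}\le\zeta$. Lemma 4(i) and then (6) give
$$p(0,z)\le Cz^k\quad(z\ge\zeta),\qquad\partial_zp(0,z)\le C\quad(z\ge\zeta/2).$$
Consequently, for $z\ge\zeta$ and $t\le T$, the probability in (5) is at most $C\min(z_*^k,e^{-t/2})+2\omega$.

Next, $\ell_t\le C(1+t)$ for $t\le T$. This is clear if $m\ge H^2$. If $m<H^2$, then $t\ge c\log n$, while $Hm^{-1/2}\le\log n$.

In bounding $\omega$ we may suppose that $\omega\ge1/n$. Then (5) yields, for $z\ge\zeta$,
$$|\partial_tp(t,z)|\le C(1+t)^\kappa\,m^{\beta-1/2}\{e^{-(1-\vartheta)t/2}+n^\vartheta\omega\}.$$
Integrating and using Lemma 4(ii), we get
$$\omega\le Cn^{\beta-1/2}+C(\log n)^\kappa\,n^\vartheta m_0^{\beta-1/2}\,\omega.$$
By the choice of $k$, the coefficient of $\omega$ on the right tends to zero. Hence $\omega=O(n^{\beta-1/2})$, and Lemma 4(iii) finishes the proof. ∎

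PROOF OF THEOREM 1. Take $\varepsilon=1/2$. For each $i\ge1$ fix a minimal system of brackets of size $2^{-i}$, and assign to each $A$ a bracket $A_i^-\subset A\subset A_i^+$. Put $Z_j(A)=\bigcap_{i\le j}(A_i^+\setminus A_i^-)$. Then (S1) and (S2) hold. Since $r>1/3$, (S3) holds with $\theta=0$, $j_0=1$ and $y_j=CH_j$. Now apply Lemma 6. ∎

PROOF OF COROLLARY 1. Both classes satisfy the hypothesis of Theorem 1 with $r=1/2$. For convex sets this is Bronshtein's theorem ([8], Chapter 8). The curves of N3 have entropy $O(\varepsilon^{-1/2})$ in the uniform norm. By the homotopy invariance of winding numbers, two such curves at distance at most $\varepsilon$ enclose the same points outside the $\varepsilon$-neighbourhood of either. That neighbourhood has area $O(\varepsilon)$. ∎

## 4. Proof of Theorem 2

By Lemma 6 it suffices to prove the following.

**LEMMA 7.** *Under the assumptions of Theorem 2 on $P$, the class $S(d,s,L)$, with $\emptyset$ and complements added, has an $r$-scheme with $r=(d-1)/s$.*

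PROOF. Take $\mathcal X=I^d$ and $\varepsilon=2^{-s}$. In this section $h=2^{-j}$, so that $\varepsilon_j=h^s$ and $H_j=h^{1-d}$. Fix a defining function $\phi$ for each set, using $-\phi$ for its complement and the constant 1 for $\emptyset$.

For a dyadic cube $Q$ of side $h$, let $p_Q$ be the Taylor polynomial of $\phi$, of degree less than $s$, at the centre of $Q$. Round its coefficients of order $i$ to multiples of $h^{s-i}$. Then $|\phi-p_Q|\le L_1h^s$ on $Q$, for a constant $L_1\ge L$.

There are at most $C$ possible polynomials for the unit cube. Given the polynomial of its parent, there are also at most $C$ possibilities for $p_Q$, since the two differ by $O(h^s)$ on $Q$. So the number of rooted trees of $k$ dyadic cubes, labelled by the polynomials of one or two sets, is at most $e^{C_1k}$.

Obtain $Z_j(A)$ from $Z_{j-1}(A)$ by removing, in each cube of side $h$, the points where $|p_Q|>2L_1h^s$. At those points $p_Q$ and $\phi$ have the same sign. Moreover
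$$\{|\phi|\le L_1\varepsilon_j\}\subset Z_j(A)\subset\{|\phi|\le3L_1\varepsilon_j\}\qquad\text{in }I^d.\tag{14}$$
By N4(iii) and the implicit function theorem, $Z_{j-1}(A)$ has volume $O(\varepsilon_j)$ and meets $O(H_j)$ cubes of side $2^{-j}$. This gives (S1). The cubes of level $i\le j$ which meet $Z_{i-1}(A)$ form a tree of size $O(H_j)$. With its labels this tree determines $c_0(A),\dots,c_j(A)$, which gives (S2).

For (S3), fix $\theta<1$ with $(1+r)(1-\theta)<4r$. Suppose that $R_j$ meets exactly $N\ge1$ cubes of side $h$. These cubes and their ancestors, labelled by the polynomials of $A$ and $A'$, determine $j$ and $R_j$. Since $R_j\subset Z_{j-1}(A)\cup Z_{j-1}(A')$, this tree has at most
$$\sum_{i\le j}\min(N,CH_i)\le CH_j(N/H_j)^\theta$$
vertices. Let $y_j(R)$ be $C_1+1$ times the least size of such a tree describing $R$. Then $\sum e^{-y_j(R)}\le\sum_ke^{-k}$.

It remains to show that $P(E_{j-j_0})\ge cNh^{d-1+s}$ for a suitable $j_0$. The density is bounded below, and balls of radius $Ch$ about points in distinct cubes have bounded overlap. So it suffices to prove the following claim.

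*If $x\in R_j$, then the part of $E_{j-j_0}$ within distance $Ch$ of $x$ has volume at least $ch^{d-1+s}$.*

Let $\phi$ and $\phi'$ be the defining functions of $A$ and $A'$. By (14), their values at $x$ have opposite signs and moduli larger than $L_1h^s$, and one of these moduli is at most $Ch^s$. If $j\le j_0$, then $E_{j-j_0}=A\triangle A'$, and the claim follows because both functions are Lipschitz. We may therefore assume that $h$ is small. By symmetry we may also assume that
$$\phi(x)=-\tau,\qquad L_1h^s<\tau\le Ch^s,\qquad\phi'(x)>L_1h^s.$$

Then $|\nabla\phi(x)|\ge1/(2L)$, and $x$ lies within $O(h^s)$ of $\{\phi=0\}$, hence well inside $I^d$. Near $x$ use coordinates $(y,\phi)$, where $y$ consists of $d-1$ of the original coordinates, centred at $x$. By the inverse function theorem, $\phi'$ is smooth of order $s$ in these coordinates, with uniform bounds, and the Jacobian is bounded above and below.

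Let $p$ be the Taylor polynomial of $y\mapsto\phi'(y,-\tau)$ at 0. For a small constant $c_1$, its error is at most $L_1h^s/4$ on the ball $O=\{|y|\le c_1h\}$. Markov's inequality for polynomials gives $\sup_O|\nabla p|\le Ch^{-1}\sup_O|p|$. Let $L_2$ be a large constant. There are two cases.

If $\sup_O|p|\le L_2h^s$, then $p\ge3L_1h^s/4$ for $|y|\le ch$. Hence $\phi<0<\phi'$ on the set $\{|y|\le ch,\ |\phi+\tau|\le ch^s\}$.

If $\sup_O|p|>L_2h^s$, then $|p|\ge L_2h^s/2$ on some ball $O'\subset O$ of radius $ch$. For large $L_2$, the Lipschitz function $\phi'$ then has constant sign on $O'\times[-\tau,\tau]$. One half of this cylinder lies in $A\triangle A'$.

In both cases we have found a subset of $A\triangle A'$ of volume at least $ch^{d-1+s}$, within $Ch$ of $x$, on which $|\phi|\le Ch^s$. By (14) it lies in $Z_{j-j_0}(A)$ if $j_0$ is large enough. This proves the claim. ∎

## 5. Proof of Theorem 3

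All constants in this section are absolute.

**LEMMA 8.** *Let $\mathcal F$ be a finite class which contains $\emptyset$ and is closed under complementation, and let $\max(\log|\mathcal F|,\log n)\le H\le n$. Then $\mathcal F$ is regular with $q=1/2$, $\ell=CH$ and $\Theta_m=CH^2$.*

PROOF. Lemma 2 with weights $3H$ gives a $C$-tame $\Lambda$ such that
$$|\nu_m(g)|+|\nu_m(h)|\le\Lambda\{(\rho H)^{1/2}+Hm^{-1/2}\},\qquad|B(g)|\le\Lambda(\rho H)^{1/2}.$$
This implies (R1).

For $0\le j\le\log_2n$, let $w_j(A,\cdot)$ be the probability distribution on $\mathcal F$ with $w_j(A,F)$ proportional to $\exp\{-2^jP(A\triangle F)\}$. Put
$$c_j(A)=\sum_Fw_j(A,F)1_F,\qquad u_A=\sum_j2^{j/2}(1_A-c_j(A)).$$
The normalizing sum of $w_j(A,\cdot)$ is at least 1. Hence $\sum_Fw_j(A,F)\,2^jP(A\triangle F)$ is at most the Shannon entropy of $w_j(A,\cdot)$, and so at most $H$. By Jensen's inequality,
$$\|1_A-c_j(A)\|_{L^2(P)}\le(2^{-j}H)^{1/2},\qquad|B(1_A-c_j(A))|\le\Lambda H2^{-j/2}.$$
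Summing over $j$ gives (R3).

We always have $|c_j(A)-c_j(A')|\le1$. If $\rho\le2^{-j}$, the triangle inequality gives $w_j(A',\cdot)\ge e^{-2}w_j(A,\cdot)$, and then $|c_j(A)-c_j(A')|\le1-e^{-2}$. Since $g$ takes only the values $0$ and $\pm1$, it follows that, pointwise,
$$g\cdot\{(1_A-c_j(A))-(1_{A'}-c_j(A'))\}\ge e^{-2}g^2\,1\{\rho\le2^{-j}\}.\tag{15}$$
Thus every term of $P[g(u_A-u_{A'})]$ is nonnegative. If $\rho\ge1/n$, the term with $j=\lfloor\log_2(1/\rho)\rfloor$ is at least $c\rho^{1/2}$. In all cases, therefore,
$$\rho^{1/2}\le CP[g(u_A-u_{A'})]+n^{-1/2},$$
which gives (R2). ∎

PROOF OF THEOREM 3. Put $H=CV\log n$. We may assume that $H\le n$. We use two standard facts about VC classes.

- In the distance $\rho$, the class has an $\varepsilon$-dense subset with at most $(C/\varepsilon)^{CV}$ elements ([8], Chapter 4).
- With probability at least $1-1/n$, we have $nP_n(A\triangle A')\le2n\rho+CV\log n$ for all pairs ([4], Theorem 5.1).

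Let $\mathcal F$ be a $1/n$-dense subset, with $\emptyset$ and complements added. The second fact shows that $\alpha_n$ oscillates by at most $CHn^{-1/2}$ over pairs with $\rho\le1/n$, outside an event of probability $1/n$. The first fact, Dudley's entropy integral and Gaussian concentration give the same for $B$. So $\mathcal F$ is a net, and it is regular by Lemma 8.

Apply Lemma 3 with $k=\log n$, noting that $u^{1-1/k}\le e(u+1/n)$ for $u\ge0$. Put $R=(H/\zeta)^{a_0}$, with $a_0$ a sufficiently large absolute constant. We may assume that $m_0:=16R^2\le n$, since otherwise there is nothing to prove. Using first (6) and then (5), we obtain
$$\partial_zp(0,z)\le R\quad(z\ge\zeta/2),\qquad|\partial_tp(t,z)|\le Rm^{-1/2}(e^{-t/2}+\omega)\quad(z\ge\zeta,\ t\le T).$$
Since $\int_0^Tm^{-1/2}dt\le2m_0^{-1/2}=1/(2R)$, Lemma 4(ii) gives
$$\omega\le p(0,\zeta)+Rn^{-1/2}\log n+\omega/2.$$
By Lemma 4(i), $p(0,\zeta)\le\Pr(D\le2\zeta)+C/n$. Insert these bounds in Lemma 4(iii), and replace $\zeta$ by $\zeta/2$. ∎

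PROOF OF COROLLARY 2. If $\mathcal C$ is finite modulo null sets, the first assertion follows from [2]. Otherwise $\Pr(D\le\zeta)=O(\zeta^k)$ for every $k$, and we take $\zeta=n^{-1/(2k)}$ with $k$ large.

Each of the three classes in the second assertion is separable, has $V\le d+1$, and contains an increasing family $(A_u)$ with $P(A_u)=u$ for $0<u<1$. Along this family $B$ is a standard Brownian bridge, so $\Pr(D\le\zeta)\le C\exp(-c\zeta^{-2})$. Take $\zeta=c'(\log n)^{-1/2}$ with $c'$ small. ∎

## 6. Proof of Theorem 4

Fix a ball $A_0$ in the interior of $I^d$, and disjoint open caps $O_1,O_2,\dots$ on its boundary. On $O_k$ place $N_k\asymp b_kh_k^{1-d}$ congruent smooth outward bumps with disjoint bases, of width $h_k$ and height $ch_k^s$. Here $b_k>0$ depends only on the cap. Each bump has volume $v_k\asymp h_k^{d-1+s}$.

Let $\mathcal C$ consist of the unions of $A_0$ with finitely many bumps. Since the bases are disjoint, $\mathcal C\subset S(d,s,L)$ for a fixed $L$. If $d=s=2$ and $c$ is small, these sets are convex and their interiors belong to $Q(L,0)$.

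The numbers $h_k$ are chosen successively. We require in particular that $\sum_{i>k}N_iv_i\le N_kv_k$ for all $k$. Fix $k$, write $N=N_k$ and $v=v_k$, and put
$$n=\lfloor1/(324v)\rfloor,\qquad\delta=Nv^{1/2}\asymp b_kn^{\beta-1/2},\qquad\beta=r/(1+r).$$
Let $D_n'$ and $D'$ be the suprema over the finite subclass which uses only the caps $O_1,\dots,O_{k-1}$.

The bumps on $O_k,O_{k+1},\dots$ have total volume at most $2Nv$. With probability at least $1-e^{-cN}$ they contain at most $3nNv$ observations. In that case
$$D_n\le D_n'+3n^{1/2}Nv\le D_n'+\delta/6.$$

Let $F_1,\dots,F_N$ be the bumps on $O_k$. Each of the sums $\sum_iB(F_i)^+$ and $\sum_iB(F_i)^-$ has mean $\delta\{(1-v)/2\pi\}^{1/2}$. Each is also a supremum of centred Gaussian variables of variance at most $\delta^2/N$. By Gaussian concentration, if $h_k$ is small, both sums exceed $\delta/3$ with probability at least $1-2e^{-cN}$. Adding to the set which attains $D'$ the bumps of the appropriate sign, we then get
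$$D\ge D'+\delta/3.$$

The law of $D'$ does not depend on $h_k$. So some interval $(z-\delta/6,z]$ has $D'$-probability at least $c_k\delta$, with $c_k>0$ independent of $h_k$. By [2], the distribution functions of $D_n'$ and $D'$ differ by at most $C_kn^{-1/2}$. Therefore
$$\Delta_n\ge\Pr(D_n\le z+\delta/6)-\Pr(D\le z+\delta/6)\ge c_k\delta-C_kn^{-1/2}-3e^{-cN}.$$
As $h_k\to0$, the first term on the right dominates and $\eta_n\to0$. We may thus choose $h_k$ so small that $n\ge k$ and the right side exceeds $k\eta_nn^{\beta-1/2}$. ∎
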